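\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ro}{\textnormal{\textsc{Ro}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Byzantine-Tolerant Learning from $f+2$ Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter server that sees only the average of $n$ gradients is defeated by one Byzantine worker.
Krum avoids this by inspecting the gradients individually.
We ask whether the server could instead keep to averages, taken of several fixed functions of the gradients,
and how many averages it would need against $f$ Byzantine workers.

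We first show that, for any twice continuously differentiable functions,
it needs at least $f+2$ real averages in dimension one, and at least $(f+1)d$ in dimension $d$.
We then introduce the \emph{Rolle} function, an explicit update rule that reads only the first $f+2$ power sums of each coordinate.
It is Byzantine resilient under Krum's condition $2f+2<n$.
When the Byzantine fraction is bounded away from one half, its robustness coefficient is $O(f/n)$,
which is the optimal order even for a server that sees every gradient.
Thus $f+1$ power sums do not determine the sign of a noiseless gradient, while $f+2$ give the optimal error up to a constant factor.
\end{abstract}

\section{Introduction}

In distributed stochastic gradient descent (SGD), workers estimate a gradient and a parameter server combines their estimates, usually by averaging.
Sums are convenient. They can be accumulated in any order and without recording who sent what,
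and they can be computed without revealing their terms~\cite{bonawitz}.

Blanchard, El Mhamdi, Guerraoui and Stainer~\cite{krum} observed that one Byzantine worker can give an average any value it likes.
Their remedy, the Krum function, scores each proposed vector by its distances to its $n-f-2$ nearest neighbors.
Like the median and the trimmed mean~\cite{yin}, it needs the individual vectors.

Their observation concerns a single average.
A worker that shifts the mean also disturbs the mean square and the mean cube, and it cannot control all three.
In dimension one, $n$ power sums determine all the inputs up to order, so enough averages certainly suffice.
This paper asks \emph{how many averages a server needs in order to tolerate $f$ Byzantine workers, and how much accuracy it loses by using so few}.

\paragraph{Contributions.}
We first prove a lower bound that holds whichever $C^2$ functions are averaged and however the averages are then processed.
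The server needs $(f+1)d$ real averages in dimension $d$, and $f+2$ in dimension one.

One might expect the true answer in dimension one to be $2f+1$.
That many power sums are needed by any rule that stays within the range of the correct values,
and that many linear combinations are needed if the workers may be weighted differently (Section~\ref{sec:resilience}).
We show that $f+2$ power sums are enough.
Our rule takes the polynomial whose roots are the proposed values and differentiates it $n-f-2$ times.
The result $q$ depends only on the first $f+2$ power sums.
The rule returns the root of $q'$ at which $|q/q''|$ is smallest.
We call it the \emph{Rolle} function, after the theorem that keeps all these roots real.

Classical facts show that this rule works when the correct workers agree exactly.
Our main result is that it is stable under noise, with an error of optimal order.
For $2f+2<n$, its squared distance to the mean of the correct vectors is at most
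\[
  C\,\frac{f\,(n-f)^3}{(n-2f)^4}
\]
times their empirical variance, where $C$ is an absolute constant.
For $f\le(1/2-\varepsilon)n$ this is $O_\varepsilon(f/n)$.
No rule does better than $f/(n-2f)$~\cite{allouah}, and the coefficient of Krum does not tend to zero with $f/n$~\cite{bareilles}.

\paragraph{Paper Organization.}
Section~\ref{sec:model} describes the model and Section~\ref{sec:resilience} proves the lower bounds.
Section~\ref{sec:rolle} defines the Rolle function and bounds its error.
Section~\ref{sec:convergence} derives the consequences for SGD.
Related work, limitations and open questions are in Section~\ref{sec:conclusion}.

\section{Model}
\label{sec:model}

We use the synchronous model of~\cite{krum}. There are $n$ workers, of which $f$ are Byzantine, with $1\le f<n/2$.
Throughout, we write
\[
  h=n-f,\qquad u=n-2f.
\]
In round $t$, the correct workers propose independent, identically distributed, unbiased estimates of the gradient $\nabla Q(x_t)\in\R^d$ of a cost function $Q$.
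The Byzantine workers see these estimates and then propose arbitrary vectors.
The server applies a deterministic \emph{choice function} $F$ and sets $x_{t+1}=x_t-\gamma_t F(V_1,\dots,V_n)$.

\begin{definition}
A choice function \emph{uses $m$ averages} if
\[
  F(V_1,\dots,V_n)=\psi\Big(\frac1n\sum_{i=1}^n\varphi(V_i)\Big)
\]
for some $C^2$ map $\varphi:\R^d\to\R^m$ and some arbitrary map $\psi:\R^m\to\R^d$. Both maps may depend on $n$ and $f$.
\end{definition}

Some regularity of $\varphi$ is needed, since a discontinuous map can encode a whole multiset in one real number.
Note also that a Byzantine worker chooses its vector $V_i$, and that $\varphi$ is applied to this vector faithfully.
This is the case if $\varphi$ is evaluated by a trusted aggregation layer, or homomorphically,
or if workers prove that their messages are well formed, as in~\cite{prio}.
A worker free to replace $\varphi(V_i)$ by any element of $\R^m$ would control all the averages.

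\section{Byzantine Resilience}
\label{sec:resilience}

We prove our upper bound for a strong notion of resilience, due to Allouah et al.~\cite{allouah}, and our lower bound for a weak one.
The $(\alpha,f)$-Byzantine resilience of~\cite{krum} is deduced in Section~\ref{sec:convergence}.

\begin{definition}
A choice function $F$ is \emph{$(f,\kappa)$-robust} if, for all $V_1,\dots,V_n$ and every set $S$ of $h$ indices,
\[
  \norm{F(V_1,\dots,V_n)-\mu_S}^2\le\frac{\kappa}{h}\sum_{i\in S}\norm{V_i-\mu_S}^2,
  \qquad\text{where }\mu_S=\frac1h\sum_{i\in S}V_i.
\]
It is \emph{exact} if it returns $g$ whenever at least $h$ of its inputs equal $g$.
\end{definition}

Robustness with any finite $\kappa$ implies exactness.
So does any bound on the bias of $F$ that is proportional to the standard deviation of the correct estimates, such as the one in~\cite{krum}.

\begin{proposition}
\label{prop:lower}
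If an exact choice function uses $m$ averages, then $m\ge(f+1)d$. If $d=1$, then $m\ge f+2$.
\end{proposition}

\begin{proof}
By exactness, the vector $h\varphi(c)+\sum_{j=1}^f\varphi(b_j)$ determines $c$.

Let $\Omega\subseteq\R^d$ be open and nonempty.
Choose $x_0,\dots,x_f\in\Omega$ to maximize the rank of the block matrix $A=[D\varphi(x_0)\ \cdots\ D\varphi(x_f)]$.
Fix $j$ and consider the map
\[
  (z_0,\dots,z_f)\longmapsto h\varphi(z_j)+\sum_{l\ne j}\varphi(z_l)
\]
on $\Omega^{f+1}$. Its rank is maximal at $(x_0,\dots,x_f)$, hence constant nearby.
By the constant rank theorem, its level set through this point is locally a submanifold whose tangent space is the kernel of the differential.
Since $z_j$ is constant on the level set, every vector of this kernel has a zero $j$-th block.
The differential is $A$ with its $j$-th block multiplied by $h$, so every vector of $\ker A$ also has a zero $j$-th block.
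This holds for all $j$. Hence $A$ has rank $(f+1)d$, and $m\ge(f+1)d$.

Now suppose that $d=1$ and $m=f+1$.
We have just shown that the values of $\varphi'$ on any open interval span $\R^{f+1}$.
Take a basis $\varphi'(x_0),\dots,\varphi'(x_f)$, and let $N$ be the span of $\varphi'(x_2),\dots,\varphi'(x_f)$.
Modulo $N$, the map $\varphi$ is a plane curve, with nonzero velocity on an interval around $x_0$.
The direction of this velocity is not constant, for otherwise $\varphi'$ would stay in a hyperplane on that interval.
So there is a point $c$ such that
\begin{equation}
\label{eq:basis}
  \varphi'(c),\ \varphi''(c),\ \varphi'(x_2),\dots,\varphi'(x_f)\quad\text{is a basis of }\R^{f+1}.
\end{equation}
Put $a_j=x_j$ for $j\ge2$, and define the $C^1$ map
\[
  \Gamma(\varepsilon,a_1,\ell_1,\dots,\ell_f)
  =\frac12\int_{-1}^1\Big(\sum_{j=1}^f\ell_j\,\varphi'(a_j+\tau\varepsilon\ell_j)-h\,\varphi'(c+\tau\varepsilon)\Big)\,d\tau .
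\]
It vanishes at $\varepsilon=0$, $a_1=c$, $\ell_1=h$, $\ell_2=\dots=\ell_f=0$.
At this point its partial derivatives in $\ell_1,a_1,\ell_2,\dots,\ell_f$ are nonzero multiples of the vectors~\eqref{eq:basis}.
By the implicit function theorem, $\Gamma$ has a zero with $\varepsilon\ne0$.
Multiplying by $2\varepsilon$ and evaluating the integrals gives
\[
  h\varphi(c+\varepsilon)+\sum_{j=1}^f\varphi(a_j-\varepsilon\ell_j)
  =h\varphi(c-\varepsilon)+\sum_{j=1}^f\varphi(a_j+\varepsilon\ell_j),
\]
which contradicts exactness.
\end{proof}

For $\varphi(v)=(v,v^2,\dots,v^{f+1})$ the failure is not a small one.
By Proposition~\ref{prop:lower}, two inputs with different $h$-fold values have the same first $f+1$ power sums.
Equality of these sums survives affine changes of variable, so the two values can be taken to be $g$ and $-g$ for any $g\ne0$.
The server cannot even tell in which direction to move.

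The next lemma shows that two natural approaches cannot get below $2f+1$.
Part (a) covers the median and the trimmed mean. Part (b) covers rules that first average the workers in fixed groups.

\begin{lemma}
\label{lem:barriers}
Let $d=1$.
\emph{(a)} No function of the first $2f$ power sums always lies between the smallest and the largest correct value.
\emph{(b)} No function of $2f$ fixed linear combinations of the inputs is exact.
\end{lemma}

\begin{proof}
(a) Take $f$ distinct negative values, $u$ zeros and $f$ distinct positive values.
Either the $h$ smallest or the $h$ largest may be the correct ones, so the output is $0$.
Now move the zeros to a small $\varepsilon>0$.
The Jacobian of the $2f$ power sums in the $2f$ other values is a rescaled Vandermonde matrix, so a small change of these values restores the sums.
The output must now be $\varepsilon$, a contradiction.

(b) Let $A$ be the $2f\times n$ matrix of weights, and let $\mathbf 1$ be the all-ones vector.
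Since $A\mathbf 1$ is a combination of at most $2f$ columns, $A\mathbf 1=A(z+z')$ for some $z,z'$ with at most $f$ nonzero entries each.
The inputs $\mathbf 1-z$ and $z'$ are indistinguishable, but exactness requires the outputs $1$ and $0$.
\end{proof}

\section{The Rolle Function}
\label{sec:rolle}

From now on, $2f+2<n$. We first define the rule for real inputs $v_1,\dots,v_n$. Let
\[
  p(z)=\prod_{i=1}^n(z-v_i),\qquad q=p^{(n-f-2)}.
\]
The polynomial $q$ has degree $f+2$, and all its roots are real.

If $P$ is a nonconstant real-rooted polynomial with roots $r_j$, then $(P'/P)'(x)=-\sum_j(x-r_j)^{-2}<0$ wherever $P(x)\ne0$.
This has two consequences. A multiple root of $P'$ is a root of $P$, with multiplicity one higher.
And $P''/P<0$ at every root of $P'$ that is not a root of $P$.
In particular, a multiple root of $q$ is a value proposed by at least $h$ workers, so there is at most one.

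\begin{definition}[Rolle function]
If $q$ has a multiple root, $\Ro(v_1,\dots,v_n)$ is that root.
Otherwise, give each of the $f+1$ roots $\xi$ of $q'$ the positive \emph{score}
\[
  s(\xi)=\sqrt{-h(h-1)\,q(\xi)/q''(\xi)},
\]
and let $\Ro(v_1,\dots,v_n)$ be the root of least score (the smallest such root, in case of a tie).
On vectors, $\Ro$ is applied to each coordinate.
\end{definition}

For $f=1$, the two candidates are $\bar v\pm\hat\sigma/\sqrt{n-1}$, where $\bar v$ and $\hat\sigma^2$ are the empirical mean and variance of all the inputs.
The rule moves away from the side towards which the inputs are skewed.

\begin{lemma}
The Rolle function uses $(f+2)d$ averages. For each coordinate, the averages take $O(nf)$ arithmetic operations.
The output then takes $O(f^2)$ operations, in addition to finding the roots of one real-rooted polynomial of degree $f+1$.
\end{lemma}

\begin{proof}
The coefficients of $q$ are fixed multiples of the elementary symmetric polynomials $e_0,\dots,e_{f+2}$ of the inputs.
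Newton's identities give these from the first $f+2$ power sums in $O(f^2)$ operations.
Each of the $f+1$ squared scores takes $O(f)$ operations.
\end{proof}

The intuition for the next proposition is that the score measures the radius within which a candidate pays attention to the inputs.
Each candidate is a weighted mean of the inputs.
The weights are close to $1$ well inside this radius and decay quadratically outside it (Lemma~\ref{lem:weights}).
A Byzantine value at distance $r$ from a candidate of score $s$ therefore has an effect of order $s^2/(s+r)$.
For the candidate of \emph{least} score, we bound the total of these effects in terms of the correct values alone (Lemma~\ref{lem:score}).
To do so, we compare two estimates of the growth of $p$ on circles around the correct mean.

\begin{proposition}
\label{prop:robust}
There is an absolute constant $C$ such that, for all $d\ge1$, $f\ge1$ and $n>2f+2$, the Rolle function is $(f,\kappa)$-robust with
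\[
  \kappa=C\,\frac{f\,(n-f)^3}{(n-2f)^4}.
\]
\end{proposition}

We use the following classical results, for which see~\cite{rahman}. Constants, including $0$, count as real-rooted.
\begin{itemize}
\item \emph{Hermite--Poulain.} If $P_1$ and $P_2$ are real-rooted real polynomials, so is $P_1(D)P_2$, where $D=d/dz$.
\item \emph{Gauss--Lucas.} The roots of the derivative of a nonconstant complex polynomial lie in the convex hull of its roots.
\end{itemize}
We also use Hadamard's three-circles theorem: for a nonzero polynomial $P$, the quantity $\log\max_{|z|=r}|P(z)|$ is a convex function of $\log r$.

\begin{lemma}
\label{lem:weights}
Suppose that $q$ has simple roots. Let $\xi$ be a root of $q'$, let $s=s(\xi)$, and put $y_i=\xi-v_i$.
There are weights $w_i>0$ such that
\[
  \sum_{i=1}^n w_iy_i=0,\qquad
  \sum_{i=1}^n w_iy_i^2=(f+2)s^2,\qquad
  w_i(|y_i|-s)^2\le s^2\le w_i(|y_i|+s)^2\quad\text{for all }i.
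\]
\end{lemma}

\begin{proof}
Write $e_k=e_k(y_1,\dots,y_n)$, and write $e_k^{(i)}$ for the same expression with $y_i$ omitted.
Since $p^{(j)}(\xi)/j!=e_{n-j}$, we have
\[
  e_f\ne0,\qquad e_{f+1}=0,\qquad e_{f+2}=-s^2e_f.
\]
Define $w_i=e_f^{(i)}/e_f$. We use the identities
\[
  e_k=e_k^{(i)}+y_ie_{k-1}^{(i)},\qquad \sum_i y_ie_k^{(i)}=(k+1)e_{k+1}.
\]
The second, with $k=f$, gives $\sum_iw_iy_i=0$. The first gives $e_{f+1}^{(i)}=-y_ie_f^{(i)}$, whence
\[
  \sum_iw_iy_i^2=-\frac1{e_f}\sum_iy_ie_{f+1}^{(i)}=(f+2)s^2.
\]

Fix $i$, and write $y=y_i$, $w=w_i$ and $\beta_k=e_k^{(i)}/e_f$.
If $y=0$, then $w=1$ and we are done. Otherwise the first identity gives
\begin{equation}
\label{eq:betas}
  \beta_{f-1}=\frac{1-w}{y},\qquad \beta_f=w,\qquad \beta_{f+1}=-yw,\qquad \beta_{f+2}=y^2w-s^2.
\end{equation}
The polynomial $B(z)=\sum_k\beta_kz^k/k!$ is a multiple of $\prod_{j\ne i}(D+y_j)\,z^{n-1}$, so it is real-rooted by Hermite--Poulain.
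Hence so is $B^{(f-1)}$, and, by Hermite--Poulain again, so is
\[
  B^{(f-1)}(D)\,z^3=\beta_{f-1}z^3+3\beta_fz^2+3\beta_{f+1}z+\beta_{f+2}.
\]
Its discriminant as a cubic is therefore nonnegative, even if $\beta_{f-1}=0$. That is,
\[
  (\beta_f\beta_{f+1}-\beta_{f-1}\beta_{f+2})^2
  \le4(\beta_f^2-\beta_{f-1}\beta_{f+1})(\beta_{f+1}^2-\beta_f\beta_{f+2}).
\]
By~\eqref{eq:betas}, the three brackets equal $(s^2-w(s^2+y^2))/y$, $w$ and $ws^2$. Thus
\[
  \big|s^2-w(s^2+y^2)\big|\le2|w|\,s\,|y|.
\]
Since $s>0$, this is impossible for $w\le0$. For $w>0$ it is the stated pair of inequalities.
\end{proof}

The next lemma turns a lower bound on all the scores into information at every real point.

\begin{lemma}
\label{lem:propagation}
Let $P$ be a real polynomial of degree $k\ge2$ with $k$ distinct real roots, and let $\lambda>0$.
If $|P''|\le\lambda^2|P|$ at every root of $P'$, then for all $j\ge0$ and $x\in\R$,
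\[
  |P^{(j+2)}(x)|\le2\lambda\,|P^{(j+1)}(x)|+\lambda^2\,|P^{(j)}(x)|.
\]
\end{lemma}

\begin{proof}
We begin with $j=0$. Let $\xi_l$ be the roots of $P'$. For some real $a$,
\[
  \Phi(x):=\frac{P(x)}{P'(x)}=\frac{x-a}{k}+\sum_l\frac{m_l}{\xi_l-x},
  \qquad m_l=-\frac{P(\xi_l)}{P''(\xi_l)}\ge\lambda^{-2}.
\]
By continuity we may assume that $P(x)P'(x)\ne0$. Put $J=\big(\sum_l(\xi_l-x)^{-2}\big)^{1/2}$.
Differentiating the expansion of $\Phi$ shows that
\[
  \Phi'>0,\qquad J^2\le\lambda^2\Phi',\qquad |\Phi''|\le2J\Phi'.
\]
We have $P''/P'=(1-\Phi')/\Phi$, and the derivative of the left side is $-J^2$. This gives
\[
  \Phi'(1-\Phi')=J^2\Phi^2-\Phi\Phi''.
\]
Let $\tau=J|\Phi|/\sqrt{\Phi'}$, so that $\tau\le\lambda|\Phi|$.
Dividing by $\Phi'$ yields $|1-\Phi'-\tau^2|\le2\tau\sqrt{\Phi'}$, that is,
\[
  (\sqrt{\Phi'}-\tau)^2\le1\le(\sqrt{\Phi'}+\tau)^2.
\]
Hence $|\sqrt{\Phi'}-1|\le\tau$, and $|1-\Phi'|\le\tau(2+\tau)$.
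It follows that $|P''/P'|\le2\lambda+\lambda^2|\Phi|$, which is the case $j=0$.

The claim is trivial for $j>k-2$. By induction, it remains to show that $P'$ satisfies the hypothesis with the same $\lambda$ when $k\ge3$.
Its roots are real and distinct. The function
\[
  \frac{\lambda^2P(z)+P''(z)}{P'(z)}=\frac{\lambda^2(z-a)}{k}+\sum_l\frac{\lambda^2m_l-1}{\xi_l-z}
\]
has positive imaginary part when $\operatorname{Im}z>0$.
So $W=\lambda^2P+P''+\mathrm{i}P'$ has no root in the open upper half-plane, and by Gauss--Lucas neither has $W'$.
Consequently $\operatorname{Im}(W''/W')\le0$ at every real point where $W'\ne0$.
At a root of $P''$, the value $W'=\lambda^2P'+P'''$ is real, and $\operatorname{Im}W''=P'''$.
Therefore $P'''(\lambda^2P'+P''')\le0$ at that root, whether or not $W'$ vanishes there.
This implies $|P'''|\le\lambda^2|P'|$.
\end{proof}

For the rest of this section, fix a set $S$ of $h$ indices, and put
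\[
  \mu=\frac1h\sum_{i\in S}v_i,\qquad T=\sum_{i\in S}(v_i-\mu)^2,\qquad R=\sqrt{fT}.
\]

\begin{lemma}
\label{lem:score}
Suppose that $q$ has simple roots, and let $s$ be the least score. Then
\[
  s\le57\sqrt T\qquad\text{and}\qquad\sum_{i\notin S}\frac{s^2}{s+|v_i-\mu|}\le1600\,R.
\]
\end{lemma}

\begin{proof}
By translation, assume that $\mu=0$. Write $p(z)=\sum_jc_jz^j$ and $M(r)=\max_{|z|=r}|p(z)|$, and let $\rho=s/40$.

\medskip\noindent\emph{(Upper bound on the growth.)}
Since $s$ is the least score, Lemma~\ref{lem:propagation} applies to $q=p^{(h-2)}$ with $\lambda^2=h(h-1)/s^2$.
At $x=0$ it gives, for all $j\ge h$,
\[
  |c_j|\le\frac{2\lambda}{j}|c_{j-1}|+\frac{\lambda^2}{j(j-1)}|c_{j-2}|
  \le\frac2s|c_{j-1}|+\frac1{s^2}|c_{j-2}|.
\]
Let $0<r\le s/10$ and $U=\sum_{j\ge h}|c_j|r^j$.
Cauchy's estimate $|c_j|r^j\le M(r)$, used for $j=h-2$ and $j=h-1$, gives
\[
  U\le\tfrac15\big(M(r)+U\big)+\tfrac1{100}\big(2M(r)+U\big),
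\]
so $U\le M(r)/3$.
The maximum modulus of $H(z)=\sum_{j<h}c_jz^j$ on $|z|=r$ thus lies between $\frac23M(r)$ and $\frac43M(r)$.
By the maximum principle for $H(z)/z^{h-1}$, this maximum grows by a factor of at most $4^{h-1}$ from $r=\rho$ to $r=4\rho$.
Hence
\begin{equation}
\label{eq:growth}
  M(4\rho)\le2\cdot4^{h-1}M(\rho)=4^{h-1/2}M(\rho).
\end{equation}

\medskip\noindent\emph{(Lower bound on the growth.)}
Choose $\omega$ with $|\omega|=\rho$ and $|p(\omega)|=M(\rho)$.
The derivative of $\log|p(r\omega/\rho)|$ with respect to $\log r$, at $r=\rho$, is
\[
  \nu=\sum_{i=1}^n\operatorname{Re}\frac{\omega}{\omega-v_i}
  =\sum_{i=1}^n\frac{\rho^2-v_i\operatorname{Re}\omega}{|\omega-v_i|^2}.
\]
This function lies below $\log M(r)$ and touches it at $r=\rho$.
The three-circles theorem therefore gives $M(4\rho)\ge4^\nu M(\rho)$, and~\eqref{eq:growth} gives $\nu\le h-\frac12$.

For $\tau\in[0,1]$, the sum $\sum_i\log(\rho^2+v_i^2-2\tau v_i\operatorname{Re}\omega)$ is a value of $\log|p|^2$ on the circle $|z|=\rho$.
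It is largest at $\tau=1$, so its derivative there is nonnegative.
This says that $\sum_iv_i\operatorname{Re}\omega/|\omega-v_i|^2\le0$. Hence
\[
  h-\frac12\ge\nu\ge\sum_{i=1}^n\frac{\rho^2}{|\omega-v_i|^2}.
\]
Since $\mu=0$, we have $\sum_{i\in S}|\omega-v_i|^2=h\rho^2+T$.
By the inequality $1/x\ge2-x$ for $x>0$, the terms with $i\in S$ add up to at least $h-T/\rho^2$.
For the other terms we use $|\omega-v_i|\le s+|v_i|$. Multiplying by $\rho^2$, we obtain
\[
  \frac{\rho^2}2+\sum_{i\notin S}\frac{\rho^4}{(s+|v_i|)^2}\le T.
\]
The first term gives $s\le40\sqrt{2T}\le57\sqrt T$.
The sum has $f$ terms, and the Cauchy--Schwarz inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Both sides of the robustness inequality are sums over the coordinates, so we may take $d=1$.
Let $\xi=\Ro(v_1,\dots,v_n)$ and $\Delta=|\xi-\mu|$. We show that, for an absolute constant $C_1$,
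\begin{equation}
\label{eq:goal}
  \Delta\le C_1\,hR/u^2.
\end{equation}
Squaring gives the proposition with $C=C_1^2$.
As $u\le h$, either of the bounds $h\Delta=O(R)$ and $u\Delta=O(R)$ implies~\eqref{eq:goal}.

Suppose first that $q$ has a multiple root. Then at least $u$ of the values indexed by $S$ equal $\xi$, and at most $f$ differ from it.
The deviations $v_i-\mu$ sum to zero over $S$, so $u\Delta\le\sqrt{fT}=R$ by Cauchy--Schwarz.

Now suppose that $q$ has simple roots. Take $s$, $y_i$ and $w_i$ from Lemma~\ref{lem:weights}, and set
\[
  a_i=\sqrt{w_i},\qquad b_i=\frac{\sqrt{w_i}\,|y_i|}{s},\qquad
  t_i=\frac{a_i}{a_i+b_i}=\frac{s}{s+|y_i|}.
\]
That lemma says that
\begin{equation}
\label{eq:triangle}
  |a_i-b_i|\le1\le a_i+b_i,\qquad\sum_{i=1}^nb_i^2=f+2.
\end{equation}
Define
\[
  \Pi=\sum_{i\in S}b_i^2,\qquad L=4+5\sum_{i\notin S}t_i.
\]
Clearly $L\le9f$. Since $s+|v_i-\mu|\le(s+|y_i|)(1+\Delta/s)$, Lemma~\ref{lem:score} also gives
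\begin{equation}
\label{eq:L}
  sL\le K\,(1+\Delta/s)\,R,\qquad K=4\cdot57+5\cdot1600.
\end{equation}

\medskip\noindent\emph{(Byzantine terms.)}
We claim that $a_ib_i-2b_i^2+2\le5t_i$. Dropping the index, if $t\le2/3$ then~\eqref{eq:triangle} gives
\[
  ab-2b^2=(a+b)^2(1-t)(3t-2)\le(1-t)(3t-2)\le5t-2.
\]
If $t>2/3$, then $ab-2b^2\le b(1-b)\le\frac14\le5t-2$. This proves the claim.
We sum it over the $f$ indices outside $S$, using $w_i|y_i|=sa_ib_i$ and $\sum_{i\notin S}b_i^2=f+2-\Pi$:
\begin{equation}
\label{eq:byz}
  \sum_{i\notin S}w_i|y_i|\le s(L-2\Pi).
\end{equation}
In particular, $\Pi\le L/2$.

\medskip\noindent\emph{(Correct terms.)}
By~\eqref{eq:triangle}, $|1-a_i|\le b_i$. Thus $|1-w_i|\,|y_i|\le b_i(1+a_i)|y_i|=b_i|y_i|+sb_i^2$.
Since $\sum_{i\in S}y_i^2=T+h\Delta^2$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:correct}
  \sum_{i\in S}|1-w_i|\,|y_i|\le\sqrt{\Pi\,(T+h\Delta^2)}+s\Pi.
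\end{equation}

\medskip\noindent\emph{(Conclusion.)}
The relation $\sum_iw_iy_i=0$ can be written as
\[
  h(\xi-\mu)=\sum_{i\in S}(1-w_i)y_i-\sum_{i\notin S}w_iy_i.
\]
By~\eqref{eq:byz} and~\eqref{eq:correct},
\[
  h\Delta\le sL+\sqrt{LT/2}+\Delta\sqrt{Lh/2}\le sL+3R+\Delta\Big(\frac h2+\frac L4\Big).
\]
Therefore
\begin{equation}
\label{eq:main}
  h\Delta\le\tfrac52L\max(s,\Delta)+6R.
\end{equation}
If $\Delta\le s$, then~\eqref{eq:L} and~\eqref{eq:main} give $h\Delta\le(5K+6)R$.
If $\Delta>s$ and $L\le h/5$, then~\eqref{eq:main} gives $h\Delta\le12R$.

There remains the case $\Delta>s$ and $L>h/5$. Here $h<45f$, and~\eqref{eq:L} gives
\begin{equation}
\label{eq:last}
  hs^2\le10K\Delta R.
\end{equation}
By~\eqref{eq:triangle}, $b_i\ge1-t_i$, so $b_i^2\ge1-2t_i$.
Summing over $S$ and using $\Pi\le f+2$, we find $u-2\le2\sum_{i\in S}t_i$. Moreover,
\[
  t_i\le\frac{s+|v_i-\mu|}{s+|y_i|+|v_i-\mu|}\le\frac{s+|v_i-\mu|}{\Delta},
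  \qquad\sum_{i\in S}|v_i-\mu|\le\sqrt{hT}\le7R.
\]
The assumption $2f+2<n$ means that $u\ge3$, so $u\le3(u-2)$. Hence $u\Delta\le6hs+42R$.
Either $u\Delta\le84R$, or $u\Delta\le12hs$.
In the second case, squaring and applying~\eqref{eq:last} gives $u^2\Delta\le1440KhR$.
This proves~\eqref{eq:goal} in all cases.
\end{proof}

\section{Convergence Analysis}
\label{sec:convergence}

The passage from robustness to guarantees for SGD is standard (see~\cite{allouah}), and we include it for completeness.
Let the correct vectors be independent copies of a random vector $G$, with $\E G=g$ and $\E\norm{G-g}^2=d\sigma^2$.
In~\cite{krum}, a choice function is called \emph{$(\alpha,f)$-Byzantine resilient} if, whatever the Byzantine workers do,
\emph{(i)} $\langle\E F,g\rangle\ge(1-\sin\alpha)\norm g^2>0$, and
\emph{(ii)} for $r=2,3,4$, the moment $\E\norm F^r$ is at most a linear combination of products of moments of $\norm G$ of total order $r$.

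\begin{proposition}
Let $2f+2<n$, and let $\kappa$ be as in Proposition~\ref{prop:robust}.
\begin{enumerate}
\item[\emph{(a)}] If $\sqrt{\kappa d}\,\sigma<\norm g$, the Rolle function is $(\alpha,f)$-Byzantine resilient with $\sin\alpha=\sqrt{\kappa d}\,\sigma/\norm g$.
\item[\emph{(b)}] Suppose that $Q\ge0$ has a $\Lambda$-Lipschitz gradient, and that the correct estimates have total variance at most $d\sigma^2$ at every point.
Then SGD with the Rolle function and step $\gamma_t=1/\Lambda$ satisfies, for all $N\ge1$,
\[
  \frac1N\sum_{t=0}^{N-1}\E\norm{\nabla Q(x_t)}^2
  \le\frac{2\Lambda Q(x_0)}N+\Big(\sqrt\kappa+\frac1{\sqrt{n-f}}\Big)^2d\sigma^2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S$ be the set of correct workers. Their empirical variance has expectation at most $d\sigma^2$, so $\E\norm{\Ro-\mu_S}^2\le\kappa d\sigma^2$.
Since $\E\mu_S=g$, we get $\norm{\E\Ro-g}\le\sqrt{\kappa d}\,\sigma$, which implies (i).
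Robustness also gives $\norm{\Ro}\le(1+\sqrt\kappa)\sum_{i\in S}\norm{V_i}$.
Expanding the $r$-th power and using independence proves (ii).

For (b), let $\Ro_t$ be the output in round $t$.
Conditionally on the past, $\E\norm{\mu_S-\nabla Q(x_t)}^2\le d\sigma^2/h$.
Hence $\E\norm{\Ro_t-\nabla Q(x_t)}^2\le(\sqrt\kappa+h^{-1/2})^2d\sigma^2$. By smoothness,
\[
  Q(x_{t+1})\le Q(x_t)-\frac1{2\Lambda}\norm{\nabla Q(x_t)}^2+\frac1{2\Lambda}\norm{\Ro_t-\nabla Q(x_t)}^2.
\]
Taking expectations and summing over $t$ completes the proof.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

With access to the individual vectors, the order $\kappa=O(f/n)$ is attained by the trimmed mean and by nearest neighbor mixing~\cite{allouah},
and by a Huber estimator with $\kappa=2f/(n-3f)$~\cite{gaucher}.
Our contribution is to attain this order from $f+2$ averages per coordinate.
Among earlier rules that read only sums, the closest is the median of group averages, used against Byzantine workers by Chen, Su and Xu~\cite{chen}.
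It needs more than $2f$ groups, in line with Lemma~\ref{lem:barriers}(b).
It has the advantage of requiring no check that messages are well formed.
Another approach is to sort the values under encryption~\cite{sable}.
This takes quadratically many comparisons, but reveals only the aggregate, whereas our server learns all $f+2$ power sums.

Representations of the form $\psi(\sum_i\varphi(V_i))$ are studied in the literature on set functions.
For real inputs, $n$ power sums represent every symmetric function~\cite{zaheer}, and $n$ continuous features are necessary even for the maximum~\cite{wagstaff}.
Resilience, in contrast, needs a number of features that does not depend on $n$.
Estimating quantiles from moments goes back to Chebyshev, Markov and Stieltjes~\cite{karlin} and is used in databases~\cite{gan}.
That theory identifies a distribution with $f+1$ atoms from $2f+1$ moments, treating the masses as unknown.
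The saving that comes from knowing the masses is familiar from set reconciliation~\cite{minsky}.
The behavior of multiple roots under differentiation is classical~\cite{rahman}, and it accounts for the exactness of our rule.
In the stability proof, the discriminant inequality of Lemma~\ref{lem:weights} is a form of Ma\v{r}\'ik's inequality~\cite{marik},
and Lemma~\ref{lem:score} differentiates at a point of maximum modulus, as in the Clunie--Jack lemma~\cite{jack}.

Our results count real numbers and assume exact arithmetic.
A $k$-th power takes about $k$ times as many bits as the input, so they do not imply a saving in bits.
The constant $C$ that our proof gives is very large, and we make no claim about performance in practice.

We leave three questions open.
First, for $d>1$ the least number of averages lies between $(f+1)d$ and $(f+2)d$, and we do not know its exact value.
Second, Proposition~\ref{prop:lower} uses derivatives, and we do not know whether it holds for all continuous $\varphi$.
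Third, as $f/n$ approaches one half, our bound exceeds the lower bound $f/(n-2f)$ by a factor of order $(n/(n-2f))^3$.
A different way of decoding the same $f+2$ sums might remove this factor.

\end{document}
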